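\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}_N}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{Local Strategies in Zero-Sum LQ Stochastic Mean-Field Games: An Exact Riccati Criterion under Cost Coupling and the Role of Nonlinear Feedback}}
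\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite-horizon zero-sum linear quadratic mean-field game with multiplicative noise whose two Riccati equations are solvable. The associated feedback laws need the population mean in real time. We ask when a large population can instead use local strategies, which may be nonlinear and site dependent but know the opponent's input at one site only. First, if both players can bound the payoff in this way with a positive margin, then both can do so linearly, provided the mean of the follower's control is absent from the diffusion. Second, when the sites are coupled only through the cost, such a pair of strategies exists if and only if a family of Riccati equations joining the two given ones satisfies a sign condition and has a strict supersolution and a strict subsolution that are, respectively, operator concave and operator convex in the parameter. Finally, the hypothesis on both players cannot be dropped. We construct noise-free games in which nonlinear local strategies improve on the attenuation level of all linear local strategies by an arbitrarily large factor.
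\end{abstract}

\section{Introduction}
Mean-field models describe large populations of interacting systems. Much of their appeal is that they lead to decentralized strategies: without an adversary or common noise, the limiting mean can be computed in advance, and each agent needs only its own state \cite{HCM,AM}. This argument fails in a zero-sum game, because the opponent moves the mean.

Zero-sum linear quadratic (LQ) mean-field games are solved through two coupled Riccati equations \cite{Moon,TYZ,SWW}; see \cite{Wang} for recent work on the infinite horizon. Aberkane and Dragan \cite[Theorem 3.15]{AD} proved that these equations are solvable, with the appropriate signs, if and only if each player has a linear feedback law that makes the payoff uniformly concave or convex in the opponent's input. Those laws apply one gain to the mean and another to the deviation from it. An agent can use them only if it is told the current mean of the population. The decentralized robust designs of \cite{HH,WHZ} treat a disturbance common to all agents. Here the opponent may act differently at every site, so an agent cannot tell whether the input it sees is shared by the others.

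Our aim is the decentralized counterpart of the theorem of \cite{AD}, with no restriction to linear or identical strategies. Two difficulties arise. The first is that linear strategies need not suffice. They do suffice in centralized worst-case control \cite{KP}, in convex static teams, whether Gaussian \cite{Radner} or worst-case \cite{GBR}, and in the worst-case version \cite{Rot} of Witsenhausen's example \cite{Wit}. The games of \cite{AD}, however, need not be convex in either input. The second is that an identical linear controller must meet two specifications at once, one for the mean and one for the deviations \cite{Lunze}. Even in the convex case this is a two-disk problem, a class usually treated by numerical approximation \cite{NB}.

Assuming throughout that the two Riccati equations are solvable, we prove the following.
\begin{itemize}
\item[i)] If both players can secure the game by local strategies (Definition \ref{D2}), they can do so by linear ones (\textbf{Theorem \ref{Tlin}}). No convexity is assumed. Mean-field terms are allowed everywhere, except for the mean of the follower's control in the diffusion. The local information is the opponent's input at the site, together with the noises.
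\item[ii)] When the sites are coupled only through the cost, we give necessary and sufficient conditions for this to happen, in terms of Riccati inequalities in the original state dimension (\textbf{Theorem \ref{Tmain}}). The resulting compensators are finite dimensional, are the same at all sites, and guarantee the mean-field value asymptotically. If the payoff is uniformly convex in the follower's input, one inequality decides the follower's problem (\textbf{Corollary \ref{Cconv}}).
\item[iii)] If only one player can secure the game locally, linear strategies can be worse than nonlinear ones by an arbitrarily large factor (\textbf{Theorem \ref{Tgap}}). This is a worst-case, large-population form of Witsenhausen's phenomenon.
\end{itemize}
Several ideas are borrowed. Lemma \ref{Lgauss} combines Radner's regression argument \cite{Radner} with a minimax theorem, in the spirit of \cite{GBR}. The Riccati parameter resembles the belief in games with incomplete information, whose value is concave in the belief \cite{Aumann,Card,GXR}; here operator concavity \cite{BS} takes the place of concavity. Lemma \ref{Ltwo} is a relative of the theorem of Li and Sze \cite{LS} on higher-rank numerical ranges. The nonlinear strategy in iii) uses spiral codes of the kind introduced by Shannon \cite{Shannon}, staggered as in Kolmogorov's superposition theorem \cite{Kol}.

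Section 2 describes the game and proves i). Section 3 proves ii) and iii). Section 4 concludes, and the Appendix contains the proof of Lemma \ref{Lgauss}.

\noindent\textbf{Notations.} For a symmetric matrix $P$ we write $P[x]=x^\top Px$. If $P$ has blocks $P_{kl}$, then $P^\sharp=P_{11}-P_{12}P_{22}^{-1}P_{21}$. For a family $y=(y^1,\dots,y^N)$ we set $\EN y=\frac1N\sum_iy^i$ and $\Var y=\EN|y-\EN y|^2$, and $\|y\|^2=\E\int_0^T\EN|y|^2dt$. The $L^2$ norm of a single deterministic function is $|\cdot|_2$. The letters $c,C$ denote positive constants that may change from line to line. Time arguments are usually omitted.

\section{The game}
The mean-field game of \cite{AD} has the dynamics
\begin{equation}\label{sys}
dx=\{A_0x+\bar A_0\E x+B_0u+\bar B_0\E u\}dt+\sum_{j=1}^r\{A_jx+\bar A_j\E x+B_ju+\bar B_j\E u\}dw_j,\quad x(0)=x_0\in\R^n,
\end{equation}
and the payoff
\begin{equation}\label{cost}
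\cJ(x_0;u)=\frac12\E\Big\{G[x(T)]+\bar G[\E x(T)]+\int_0^T\!\Big(\begin{pmatrix}M&L\\L^\top&R\end{pmatrix}\!\begin{bmatrix}x\\u\end{bmatrix}+\begin{pmatrix}\bar M&\bar L\\\bar L^\top&\bar R\end{pmatrix}\!\begin{bmatrix}\E x\\\E u\end{bmatrix}\Big)dt\Big\}.
\end{equation}
All coefficients are deterministic and continuous on $[0,T]$. The weights are symmetric and may be indefinite. The input is $u=(u_1,u_2)\in\R^{m_1}\times\R^{m_2}$, and matrices are partitioned accordingly. Player 1, the leader, maximizes with $u_1$. Player 2, the follower, minimizes with $u_2$. A hat denotes the sum of a coefficient and its barred version, as in $\hat A_j=A_j+\bar A_j$. The Riccati equations are
\begin{align}
-\dot X&=A_0^\top X+XA_0+\textstyle\sum_jA_j^\top XA_j+M-F^\top\bR F,&X(T)&=G,\label{ric0}\\
-\dot{\hat X}&=\hat A_0^\top\hat X+\hat X\hat A_0+\textstyle\sum_j\hat A_j^\top X\hat A_j+\hat M-\hat F^\top\hat\bR\hat F,&\hat X(T)&=\hat G,\label{ric1}
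\end{align}
where sums run over $1\le j\le r$ and
\begin{align*}
\bR&=R+\textstyle\sum_jB_j^\top XB_j,&F&=-\bR^{-1}\big(B_0^\top X+\textstyle\sum_jB_j^\top XA_j+L^\top\big),\\
\hat\bR&=\hat R+\textstyle\sum_j\hat B_j^\top X\hat B_j,&\hat F&=-\hat\bR^{-1}\big(\hat B_0^\top\hat X+\textstyle\sum_j\hat B_j^\top X\hat A_j+\hat L^\top\big).
\end{align*}
Our standing assumption is the property characterized in \cite[Theorem 3.15]{AD}.

\medskip\noindent\textbf{H)} \emph{Equations \eqref{ric0} and \eqref{ric1} have solutions on $[0,T]$, and $\bR_{22}>0$, $\bR^\sharp<0$, $\hat\bR_{22}>0$, $\hat\bR^\sharp<0$ on $[0,T]$.}

\medskip
In the game with $N$ sites, site $i$ has a state $x^i$ starting at $x_0$, an input $u^i=(u^i_1,u^i_2)$ and a Wiener process $w^i$. The $w^i$ are independent. The dynamics are \eqref{sys} with $\E x,\E u$ replaced by $\EN x,\EN u$. The payoff $\cJ_N(x_0;u)$ is \eqref{cost} with the same replacement, averaged over the sites.

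Let $\cH_k$ be the separable Hilbert space of square integrable $\R^{m_k}$-valued processes on $[0,T]$ adapted to $(w^1,\dots,w^N)$. Let $\Pi_t$ be multiplication by the indicator of $[0,t]$, with $\Pi_t=0$ for $t\le0$. A map $\varphi$ has \emph{delay} $h\ge0$ if $\Pi_t\varphi(a)=\Pi_t\varphi(\Pi_{t-h}a)$ for all $t$ and $a$. Delay $0$ is nonanticipativity in the sense of \cite{EK}.

\begin{definition}
A \emph{local strategy} of Player 2 is a family of Borel maps $\varphi_i:\cH_1\to\cH_2$ with delay $0$, used as $u^i_2=\varphi_i(u^i_1)$. A local strategy of Player 1 is a family of Borel maps $\varphi_i:\cH_2\to\cH_1$ with some delay $h>0$, used as $u^i_1=\varphi_i(u^i_2)$. Its \emph{graph} is the set of all $u$ compatible with it. The strategy is \emph{linear} if the $\varphi_i$ are bounded linear operators. It is \emph{uniform} if they all consist in applying one bounded operator on deterministic $L^2$ functions to each sample path.
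\end{definition}

The delay expresses that the leader moves first. A feedback loop containing a positive delay has a unique solution, reached after finitely many substitutions, and we use this without further comment.

\begin{definition}\label{D2}
Put $\sigma_1=-1$ and $\sigma_2=1$. A strategy of Player $k$ has \emph{margin} $\delta\ge0$ for a bounded quadratic form $\cQ$ if $\sigma_k\cQ(u)+\delta\|u\|^2$ is bounded above on its graph. Player $k$ can \emph{secure} a sequence of forms $\cQ_N$ if there is $\delta>0$ such that, for all large $N$, some local strategy of Player $k$ has margin $\delta$ for $\cQ_N$. To \emph{secure the game} is to secure the forms $2\cJ_N(0;\cdot)$.
\end{definition}

\begin{rem}\label{R1}
a) Securing the game means keeping the payoff bounded even after $R$ is shifted by $\delta I$ in the opponent's favor. The strategies and the bound may depend on $N$. For a linear strategy the bound is $0$. Perturbing $\cQ_N$ by $o(1)\|u\|^2$ does not affect whether it can be secured.

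b) Replacing $\varphi_i$ by $\varphi_i-\varphi_i(0)$ translates the graph, so a margin $2\delta$ becomes at least $\delta$. If $\varphi_i(0)=0$, the strategy restricts to inputs supported in $[s,T]$, for every $s$.

c) A local strategy may use all the noises. If \eqref{sys} has no mean-field terms, $x^i$ is determined by $u^i$ and $w^i$, so feedback from the site's own state is included. With coupled dynamics it is not included in general.
\end{rem}

We begin with the $N$-site version of the completion of squares in \cite[Lemma 2.1]{AD}.

\begin{lem}\label{Lsq}
Let $\nu^i=u^i-F(x^i-\EN x)-\hat F\,\EN x$. Then
\begin{equation}\label{sq}
2\cJ_N(x_0;u)=\hat X(0)[x_0]+\E\int_0^T\big(\EN\bR[\nu-\EN\nu]+\hat\bR[\EN\nu]\big)dt+O(N^{-1})(|x_0|^2+\|u\|^2).
\end{equation}
\end{lem}
\begin{proof}
Apply It\^o's formula to $\EN X[x-\EN x]+\hat X[\EN x]=\EN X[x]+(\hat X-X)[\EN x]$. If $\varsigma^i_j$ is the coefficient of $dw^i_j$, the second-order term is $\sum_j\EN X[\varsigma_j]+N^{-1}\sum_j\EN(\hat X-X)[\varsigma_j]$. Its second part gives the error term. For the first part,
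\[
\EN X[\varsigma_j]=\EN X[A_j(x-\EN x)+B_j(u-\EN u)]+X[\hat A_j\EN x+\hat B_j\EN u].
\]
Now complete the squares with \eqref{ric0} for the deviations and with \eqref{ric1} for the mean.
\end{proof}

Next we make a change of input, site by site. With zero initial values, let
\begin{equation}\label{mu}
\dot\eta^i=A_0\eta^i+B_0\mu^i,\quad d\xi^i=(A_0+B_0F)\xi^idt+\sum_j\{A_j(\xi^i+\eta^i)+B_ju^i\}dw^i_j,\quad u^i=\mu^i+F\xi^i.
\end{equation}
Either of $u^i,\mu^i$ determines the other through a linear stochastic equation, and $c\|u\|\le\|\mu\|\le C\|u\|$ uniformly in $N$. The sum $\xi^i+\eta^i$ solves \eqref{sys} from $0$ with the mean-field terms deleted. Martingales driven by different $w^i$ are orthogonal, so
\begin{equation}\label{xibar}
\|\EN\xi\|\le CN^{-1/2}\|u\|.
\end{equation}
Define $\cQ_N(\mu)=2\cJ_N(0;u)$.

\begin{lem}\label{Lconv}
A player can secure the game if and only if that player can secure $\cQ_N$. The same holds when only linear strategies are allowed.
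\end{lem}
\begin{proof}
Extend $\xi$ by zero to negative times. The It\^o isometry gives $\|\xi-\xi(\cdot-\tau)\|\le C\sqrt\tau\|u\|$. Hence $\mu_\tau=u-F\xi(\cdot-\tau)$ satisfies $\cQ_N(\mu_\tau)=2\cJ_N(0;u)+O(\sqrt\tau)\|u\|^2$, and for small $\tau$ its norm is equivalent to $\|u\|$, uniformly in $N$.

The map $u\mapsto\mu_\tau$ and its inverse both have the form $I-D$, with $D$ linear, sitewise and of delay $\tau$. Such a map takes the graph of a local strategy $\varphi$ of Player $k$ onto the graph of another one. Indeed, given the new input $a$ of the opponent $l$, solve $u_l=a+(Du)_l$, $u_k=\varphi(u_l)$, and answer $u_k-(Du)_k$. This preserves linearity and the presence of a positive delay. It remains to take $\tau$ small in terms of the margin.
\end{proof}

Call $\cQ$ \emph{pathwise symmetric} if $\cQ(u)=\E\,\fq(u)$, where $\fq$ is a bounded quadratic form on $N$-tuples of deterministic functions that is invariant under permutations of the sites. The next lemma is proved in the Appendix.

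\begin{lem}\label{Lgauss}
Fix $N$, a bounded quadratic form $\cQ$ and $s\in[0,T)$, and restrict all inputs to be supported in $[s,T]$. Suppose one player has a local strategy with margin $\delta>0$ and the opponent has a linear local strategy with margin $0$. Then the former player has a linear local strategy with the same margin $\delta$. If $\cQ$ is pathwise symmetric and the opponent's strategy is uniform, the new strategy can be chosen uniform.
\end{lem}

The lemma needs a linear strategy to start from. Since it loses no margin, we can apply it to the two players in turn while lengthening the time interval.

\begin{prop}\label{Pcont}
Suppose both players have local strategies with margin $2\delta>0$ for $\cQ$. Suppose also that there is $\eps>0$ such that
\begin{equation}\label{short}
\cQ(u'+u'')-\cQ(u'')+\delta\|u''\|^2\ge0
\end{equation}
whenever, for some $s$, $u'=(0,u_2')$ is supported in $[s-\eps,s]$ and $u''$ in $[s,T]$. Then both players have linear local strategies with margin $\delta$. These can be chosen uniform if $\cQ$ is pathwise symmetric.
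\end{prop}
\begin{proof}
By Remark \ref{R1} b), both players have strategies with margin $\delta$ on every $[s,T]$. Suppose Player 1 has a linear strategy $\Phi$ with margin $\delta$ on $[s,T]$; this is trivial for $s=T$. Let $s'=\max(s-\eps,0)$. By \eqref{short}, the strategy $\Phi(I-\Pi_s)$ has margin $0$ on $[s',T]$. Lemma \ref{Lgauss} gives Player 2 a linear strategy with margin $\delta$ on $[s',T]$. A second application gives Player 1 a linear strategy with margin $\delta$ on $[s',T]$. After finitely many steps $s'=0$. In the pathwise symmetric case each step preserves uniformity.
\end{proof}

We can now prove the main result of this section.

\begin{thm}\label{Tlin}
Assume \textbf{H)} and $\bar B_{j2}=0$ for $1\le j\le r$. If both players can secure the game, then both can secure it by linear local strategies.
\end{thm}
\begin{proof}
By Lemma \ref{Lconv} and Proposition \ref{Pcont}, it suffices to verify \eqref{short} for $\cQ_N$ when $N$ is large. Let $\mu'=(0,\mu_2')$ be supported in $[s-\eps,s]$, and put $\omega=\sqrt\eps+N^{-1/2}$. For this input, $\eta$ and $\EN\xi$ have norm $O(\omega)\|\mu'\|$.

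The difference $x^i-\xi^i-\eta^i$ starts at $0$ and solves the $N$-site equation with the forcing terms $\bar A_j\EN(\xi+\eta)+\bar B_j\EN(\mu'+F\xi)$, $0\le j\le r$. For $j=0$ this term is $O(\omega)\|\mu'\|$ in the norm of $L^2(\Omega;L^1[0,T])$, because $\mu'$ has short support. For $j\ge1$ it is $O(\omega)\|\mu'\|$ in the norm $\|\cdot\|$, because $\bar B_j\EN\mu'=0$. Hence $x-\xi$ and $\EN x$ have norm $O(\omega)\|\mu'\|$, and so does $\nu-\mu'$.

If $\mu''$ is supported in $[s,T]$, so is the corresponding process $\nu$. Using \eqref{sq}, its polarization and $\bR_{22},\hat\bR_{22}>0$, we obtain
\begin{equation}\label{short2}
\cQ_N(\mu'+\mu'')-\cQ_N(\mu'')\ge(c-C\omega)\|\mu'\|^2-C\omega\|\mu'\|\,\|\mu''\|.
\end{equation}
For any given $\delta>0$, this implies \eqref{short} when $\omega$ is small.
\end{proof}

\section{The Riccati equations}
In this section we assume \textbf{H)} and that the game is \emph{cost coupled}, that is, $\bar A_j=0$ and $\bar B_j=0$ for $0\le j\le r$. Both controls may enter the diffusion.

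\subsection{Preliminary results}
For $\theta\in[0,1]$ put $G_\theta=G+\theta\bar G$ and
\[
M_\theta=M+\theta\bar M+\sum_jA_j^\top XA_j,\quad L_\theta=L+\theta\bar L+\sum_jA_j^\top XB_j,\quad R_\theta=R+\theta\bar R+\sum_jB_j^\top XB_j.
\]
Let $\ell_\theta(\eta,\mu)=M_\theta[\eta]+2\eta^\top L_\theta\mu+R_\theta[\mu]$. For deterministic $\mu\in L^2([0,T];\R^{m_1+m_2})$ define
\[
q_\theta(\mu)=G_\theta[\eta(T)]+\int_0^T\ell_\theta(\eta,\mu)dt,\qquad\dot\eta=A_0\eta+B_0\mu,\quad\eta(0)=0,
\]
and for $N$-tuples set $\fq_N(\mu)=\EN q_0(\mu-\EN\mu)+q_1(\EN\mu)$. When $R_\theta$ is invertible, let
\[
\cR_\theta(t,Z)=A_0^\top Z+ZA_0+M_\theta-(ZB_0+L_\theta)R_\theta^{-1}(ZB_0+L_\theta)^\top.
\]
The equation $\dot Z+\cR_\theta(t,Z)=0$, $Z(T)=G_\theta$, is solved by $X$ for $\theta=0$ and by $\hat X$ for $\theta=1$. The $(2,2)$ block of $R_\theta$ is positive definite for every $\theta$. We shall need the sign condition
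\begin{equation}\label{sign}
R_\theta^\sharp(t)<0\qquad\text{for all }(t,\theta)\in[0,T]\times[0,1].
\end{equation}
Under \eqref{sign},
\begin{equation}\label{ham}
\cR_\theta(t,Z)[x]=\max_{\mu_1}\min_{\mu_2}H_\theta(t,Z;x,\mu),\qquad H_\theta(t,Z;x,\mu)=2x^\top Z(A_0x+B_0\mu)+\ell_\theta(x,\mu).
\end{equation}

Let $\tilde x$ solve $\dot{\tilde x}=(A_0+B_0\hat F)\tilde x$, $\tilde x(0)=x_0$. From its own state and inputs, site $i$ can compute
\begin{equation}\label{filter}
\dot\eta^i=A_0\eta^i+B_0\mu^i,\quad\eta^i(0)=0,\qquad\xi^i=x^i-\tilde x-\eta^i,\qquad\mu^i=u^i-\hat F\tilde x-F\xi^i.
\end{equation}
For $x_0=0$ this agrees with \eqref{mu}.

\begin{lem}\label{Lred}
We have $2\cJ_N(x_0;u)=\hat X(0)[x_0]+\E\,\fq_N(\mu)+O(N^{-1/2})(|x_0|^2+\|\mu\|^2)$.
\end{lem}
\begin{proof}
The process $\xi^i$ starts at $0$ and has drift $(A_0+B_0F)\xi^i$. So \eqref{xibar} and the equivalence of norms hold with $|x_0|$ added to the right-hand sides. Moreover,
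\[
\nu^i-\EN\nu=\mu^i-\EN\mu-F(\eta^i-\EN\eta),\qquad\EN\nu=\EN\mu-\hat F\,\EN\eta+(F-\hat F)\EN\xi.
\]
Differentiating $X[\eta]$ and $\hat X[\eta]$ gives $q_0(\mu)=\int_0^T\bR[\mu-F\eta]dt$ and $q_1(\mu)=\int_0^T\hat\bR[\mu-\hat F\eta]dt$. Substitute these identities in \eqref{sq}.
\end{proof}

\begin{lem}\label{Ltwo}
Let $P(t)$ and $\hat P(t)$ be continuous symmetric block matrices with positive definite $(2,2)$ blocks. Suppose $((1-\theta)P+\theta\hat P)^\sharp<0$ for all $t$ and all $\theta\in[0,1]$. Then there is a continuous $W(t)$ such that both $P$ and $\hat P$ are negative definite on $\{(a,Wa)\}$.
\end{lem}
\begin{proof}
Every $(1-\theta)P+\theta\hat P$ is invertible, so $P^{-1}\hat P$ has no eigenvalue in $(-\infty,0]$. Its principal square root $S$ is continuous in $t$, and at each $t$ it is a real polynomial in $P^{-1}\hat P$. Thus $\Theta=PS$ is symmetric and $\Theta P^{-1}\Theta=\hat P$. Equivalently, $\Theta^{-1}P\Theta^{-1}=\hat P^{-1}$ and $\Theta^{-1}\hat P\Theta^{-1}=P^{-1}$.

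Let $E=\binom{E_1}{E_2}$ be the first block column of $\Theta^{-1}$. Then $E^\top PE=(\hat P^\sharp)^{-1}<0$ and $E^\top\hat PE=(P^\sharp)^{-1}<0$. Since $P_{22}>0$, the block $E_1$ is invertible. Take $W=E_2E_1^{-1}$.
\end{proof}

\subsection{Necessary and sufficient conditions for local solvability}
We call a symmetric $n\times n$ matrix function $U(t,\theta)$ \emph{operator concave} if it is a finite sum
\begin{equation}\label{loew}
U(t,\theta)=U_0(t)+\theta U_1(t)-\sum_{l=1}^p\frac{\theta^2}{1+s_l\theta}D_l(t),\qquad s_l>-1,\quad D_l(t)\ge0,
\end{equation}
with $U_0,U_1,D_l$ of class $C^1$. This is a discrete form of the classical integral representation \cite{BS}. We call $U$ \emph{operator convex} if $-U$ is operator concave. Consider the following conditions.

\medskip\noindent\textbf{S$_+$)} \emph{The sign condition \eqref{sign} holds, and there is an operator concave $Z$ such that $\dot Z+\cR_\theta(t,Z)<0$ and $Z(T,\theta)\ge G_\theta$ for all $(t,\theta)\in[0,T]\times[0,1]$.}

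\smallskip\noindent\textbf{S$_-$)} \emph{The sign condition \eqref{sign} holds, and there is an operator convex $Z$ such that $\dot Z+\cR_\theta(t,Z)>0$ and $Z(T,\theta)\le G_\theta$ for all $(t,\theta)\in[0,T]\times[0,1]$.}

\medskip
In the next two propositions we fix a Player $k$ and write $\sigma=\sigma_k$. We denote by $b$ that player's component of $\mu$, and by $a$ the opponent's component.

\begin{prop}\label{Pnec}
Let $a\mapsto b$ be a bounded linear operator on deterministic $L^2$ functions, with delay $0$ if $k=2$ and delay $h>0$ if $k=1$. Suppose that, for some $\delta>0$, $\sigma q_\theta(\mu)+\delta|\mu|_2^2\le0$ on its graph for $\theta=0,1$. If $k=2$, then \textbf{S$_+$)} holds. If $k=1$ and \eqref{sign} holds, then \textbf{S$_-$)} holds.
\end{prop}
\begin{proof}
Let $\mu_a,\eta_a$ be the input and the state generated by $a$. Since $q_\theta$ is affine in $\theta$, there is $\eps>0$ such that
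\begin{equation}\label{eps}
\sigma q_\theta(\mu_a)+\eps|\eta_a(T)|^2+3\eps\int_0^T(|\eta_a|^2+|\mu_a|^2)ds\le0,\qquad\theta\in[0,1].
\end{equation}
Let $\kappa(t)=\kappa_0e^{(2\max|A_0|+1)(T-t)}$, with $\kappa_0$ large. For $x\in\R^n$ and $a\in L^2(0,t)$ define
\[
V_\theta(t;x,a)=\kappa(t)|x-\eta_a(t)|^2-\int_0^t\big\{\sigma\ell_\theta(\eta_a,\mu_a)+2\eps(|\eta_a|^2+|\mu_a|^2)\big\}ds.
\]

\emph{Step 1: minimizing over the past.} Let $\theta=0$, and continue $a$ after time $t$ by the opponent's Riccati law. With $\nu=\mu-F\eta$, this law is $\nu_1=0$ if the opponent is Player 1, and $\nu_2=-\bR_{22}^{-1}\bR_{21}\nu_1$ otherwise. The closed loop is solvable, by Picard iteration in the first case and by steps of length $h$ in the second. In both cases $\sigma\bR[\nu]\ge0$, so the part of $\sigma q_0$ incurred after $t$ is at least $\sigma X(t)[\eta_a(t)]$. The same argument applies to $\theta=1$ with $\hat X$. If $\kappa_0\ge\max(|X|,|\hat X|)$, then \eqref{eps} gives
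\[
V_\theta(t;0,a)\ge\eps|a|_2^2
\]
for $\theta=0,1$, hence for all $\theta$. Therefore $U(t,\theta)[x]=\min_aV_\theta(t;x,a)$ defines a symmetric matrix, bounded uniformly in $(t,\theta)$.

After completing the square in $V_0$ and changing the variable $a$ accordingly, we can write
\[
V_\theta=U_0[x]+|a|_2^2+\theta\big(U_1[x]-2\langle Ex,a\rangle+\langle Sa,a\rangle\big),
\]
with $E,S$ bounded, $S$ self-adjoint and $I+S$ uniformly positive. Hence
\begin{equation}\label{resolvent}
U(t,\theta)=U_0(t)+\theta U_1(t)-\theta^2E(t)^*(I+\theta S(t))^{-1}E(t).
\end{equation}
By \eqref{eps}, $V_\theta(T;x,a)\ge\kappa_0|x-\eta_a(T)|^2+\sigma G_\theta[\eta_a(T)]+\eps|\eta_a(T)|^2$. For large $\kappa_0$ this gives $U(T,\theta)\ge\sigma G_\theta$.

\emph{Step 2: a one-step inequality.} Let $t'=t+\Delta\le T$. Take the minimizer $a$ for $(t,\theta,x)$ and continue it arbitrarily on $[t,t']$. Write $\mu=\mu_a$, and let $\dot y=A_0y+B_0\mu$, $y(t)=x$. The difference $\zeta=y-\eta_a$ solves $\dot\zeta=A_0\zeta$, so $\frac d{ds}(\kappa|\zeta|^2)\le-\kappa_0|\zeta|^2$. For large $\kappa_0$ we also have
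\[
\sigma\ell_\theta(y,\mu)+\eps(|y|^2+|\mu|^2)\le\sigma\ell_\theta(\eta_a,\mu)+2\eps(|\eta_a|^2+|\mu|^2)+\kappa_0|\zeta|^2.
\]
Since $U(t',\theta)[y(t')]\le V_\theta(t';y(t'),a)$, these two estimates give
\[
U(t',\theta)[y(t')]+\int_t^{t'}\big\{\sigma\ell_\theta(y,\mu)+\eps(|y|^2+|\mu|^2)\big\}ds\le U(t,\theta)[x].
\]
Write $U(t',\theta)[y(t')]-U(t',\theta)[x]$ as the integral of its derivative. In the resulting integrand, replace $y$ by $x$ and freeze the coefficients at any $t_0\in[t,t']$. With $e^2=\Delta|x|^2+\int_t^{t'}|\mu|^2ds$, we have $\int_t^{t'}|y-x|^2ds\le C\Delta^2e^2$. So the error is $o(1)e^2$ as $\Delta\to0$, uniformly. For small $\Delta$, therefore,
\begin{equation}\label{step}
\int_t^{t'}\Big\{\sigma H_\theta(t_0,\sigma U(t',\theta);x,\mu)+\frac\eps2(|x|^2+|\mu|^2)\Big\}ds\le(U(t,\theta)-U(t',\theta))[x].
\end{equation}

If $k=2$, take $\mu_1$ constant on $[t,t']$ and bound $H_\theta$ below by its minimum over $\mu_2$. The choice $x=0$ proves \eqref{sign}. For general $x$, choose the maximizer $\mu_1$ in \eqref{ham}.

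If $k=1$, take $\Delta\le h$. Then $\mu_1$ on $[t,t']$ is already fixed by the past. Choose $\mu_2(s)$ to minimize $H_\theta$, so that $H_\theta\le\cR_\theta[x]$ by \eqref{ham}.

In both cases we obtain
\begin{equation}\label{P}
P:=U(t,\theta)-U(t',\theta)-\Delta\Big\{\sigma\cR_\theta(t_0,\sigma U(t',\theta))+\frac\eps2I\Big\}\ge0.
\end{equation}

\emph{Step 3: interpolation.} Let $\tilde U$ interpolate $U$ linearly in time on a grid of mesh $\Delta$. At a point $t_0$ of the cell $(t,t')$ we have $\tilde U=U(t',\theta)+\lambda P+O(\Delta)$ with $\lambda\in[0,1]$. The map $\cR_\theta$ is quadratic in $Z$, and $P$ is bounded, so $|Px|^2\le CP[x]$. Consequently
\[
\big(\dot{\tilde U}+\sigma\cR_\theta(t_0,\sigma\tilde U)\big)[x]\le-\frac{P[x]}\Delta-\frac\eps2|x|^2+C|Px||x|+C\Delta|x|^2\le\Big(-\frac\eps2+C'\Delta\Big)|x|^2.
\]
Fix $\Delta$ so that the right-hand side is at most $-\eps|x|^2/4$.

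At each of the finitely many grid points, approximate $S$ in \eqref{resolvent} in norm by an operator with finite spectrum. Add a small multiple of $I$ to $U_0$ to retain the terminal inequality. Finally, round the interior corners in $t$ by a narrow symmetric convolution. This changes $\tilde U$ arbitrarily little and replaces its derivative by a convex combination of the two adjacent slopes. The strict inequality survives all three operations. The result has the form \eqref{loew}, and its product with $\sigma$ is the required $Z$.
\end{proof}

\begin{prop}\label{Psuf}
Assume \textbf{S$_+$)} if $k=2$ and \textbf{S$_-$)} if $k=1$. Then there are continuous matrices $K,W,\Gamma$, with $W=0$ if $k=1$, which have the following property. For any $\mu\in L^2$, let $\chi=(\eta,z)$ start at $0$ and solve
\begin{equation}\label{comp}
\dot\eta=A_0\eta+B_0\mu,\qquad\dot z=\Gamma\binom\chi a.
\end{equation}
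Then, for $\theta=0,1$,
\begin{equation}\label{diss}
\sigma q_\theta(\mu)\le-c|\mu|_2^2+C|b-K\chi-Wa|_2^2.
\end{equation}
\end{prop}
\begin{proof}
Put $F_\theta=-R_\theta^{-1}(ZB_0+L_\theta)^\top$, with block rows $F_{\theta,1},F_{\theta,2}$. Then
\[
\dot Z[\eta]+H_\theta(t,Z;\eta,\mu)=(\dot Z+\cR_\theta(t,Z))[\eta]+R_\theta[\mu-F_\theta\eta].
\]
If $k=2$, take $W$ from Lemma \ref{Ltwo} applied to $\bR,\hat\bR$, and set $\mathcal K=F_{\theta,2}-WF_{\theta,1}$. If $k=1$, take $W=0$ and $\mathcal K=F_{\theta,1}$. In both cases, for all $(t,\theta)$,
\begin{equation}\label{neg}
\sigma(\dot Z[\eta]+H_\theta)\ \text{ is negative definite in }(\eta,a)\text{ when }b=\mathcal K(t,\theta)\eta+Wa.
\end{equation}
This persists under small uniform changes of $\mathcal K$, $Z$ and $\dot Z$.

Write $\sigma Z$ in the form \eqref{loew}. The functions $1$ and $\theta/(1+s\theta)$, $s>-1$, span a dense subspace of $C[0,1]$, as one sees by differentiating in $s$ at $0$. After adding nodes $s_l$ with $D_l=0$, we may therefore assume that
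\[
\mathcal K(t,\theta)=K_0(t)+\sum_l\frac\theta{1+s_l\theta}K_l(t)
\]
with continuous $K_l$. After adding a small multiple of $I$ to each $D_l$ and to $U_0$, we may also assume $D_l>0$.

Let $z=(z_1,\dots,z_p)$ with $z_l\in\R^n$, and set $K\chi=K_0\eta+\sum_lK_lz_l$. Define
\[
Y_\theta(t;\chi)=(U_0+\theta U_1)[\eta]+\sum_l\big\{(1+s_l\theta)D_l[z_l]-2\theta z_l^\top D_l\eta\big\}.
\]
This form is affine in $\theta$. Its minimum over $z$ is $\sigma Z[\eta]$, attained exactly where $\partial_zY_\theta=0$, that is, at $z_l=\theta\eta/(1+s_l\theta)$. With $b=K\chi+Wa$ and $\alpha>0$, consider the following quadratic form in $(\chi,a,f)$, which is also affine in $\theta$:
\[
\Xi_\theta=\partial_tY_\theta+\partial_\eta Y_\theta\cdot(A_0\eta+B_0\mu)+\partial_zY_\theta\cdot f+\sigma\ell_\theta(\eta,\mu)+\alpha|f|^2.
\]
On the subspace $f=0$, $\partial_zY_\theta=0$ it equals the form in \eqref{neg}. Also $\min_f\Xi_\theta=\Xi_\theta|_{f=0}-|\partial_zY_\theta|^2/(4\alpha)$. By compactness, for small $\alpha$ this minimum is negative definite in $(\chi,a)$ for all $(t,\theta)$.

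Lemma \ref{Ltwo}, with $f$ as the second block, gives a continuous $\Gamma$ such that $\Xi_0$ and $\Xi_1$ are negative definite when $f=\Gamma\binom\chi a$. Along \eqref{comp}, for arbitrary $b$, it follows that
\[
\frac d{dt}Y_\theta+\sigma\ell_\theta\le-c|\mu|^2+C|b-K\chi-Wa|^2,\qquad\theta=0,1.
\]
Integrate, and use $Y_\theta(T;\chi)\ge\sigma Z(T,\theta)[\eta]\ge\sigma G_\theta[\eta]$.
\end{proof}

Let each site run \eqref{filter} and a copy of \eqref{comp} for each player, with separate matrices and memories. The two players use the laws
\begin{align}
u^i_2&=\hat F_2\tilde x+F_2\xi^i+K\chi^i+W\mu^i_1,\label{law2}\\
u^i_1(t)&=\hat F_1(t)\tilde x(t)+F_1(t)\xi^i(t-h)+K(t)\chi^i(t-h),\label{law1}
\end{align}
where $F_k,\hat F_k$ are the block rows of $F,\hat F$, and $\xi^i,\chi^i$ vanish at negative times. These laws do not depend on $i$ or $N$, and they use no noise measurement. The main result of this section follows.

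\begin{thm}\label{Tmain}
For a cost-coupled game satisfying \textbf{H)}, the following are equivalent:
\begin{itemize}
\item[i)] both players can secure the game by local strategies, possibly nonlinear and site dependent;
\item[ii)] both can secure it by compensators of the form \eqref{law2} and \eqref{law1};
\item[iii)] the conditions \textbf{S$_+$)} and \textbf{S$_-$)} hold.
\end{itemize}
In that case, for large $N$, small $h$, every $x_0$ and every input of the opponent,
\begin{align*}
2\cJ_N(x_0;u)&\le\hat X(0)[x_0]+CN^{-1/2}|x_0|^2&&\text{under \eqref{law2}},\\
2\cJ_N(x_0;u)&\ge\hat X(0)[x_0]-C(N^{-1/2}+h)|x_0|^2&&\text{under \eqref{law1}}.
\end{align*}
\end{thm}
\begin{proof}
The implication ii)$\Rightarrow$i) is immediate.

i)$\Rightarrow$iii). By Lemmas \ref{Lconv} and \ref{Lred}, both players can secure the pathwise symmetric forms $\E\,\fq_N$. These differ from $\cQ_N$ by $O(N^{-1/2})\|\mu\|^2$, so they also satisfy \eqref{short2}. For a large $N$, Proposition \ref{Pcont} gives both players uniform strategies with some margin $\delta>0$. Test each strategy on the deterministic inputs $(a,-a,0,\dots,0)$ and $(a,\dots,a)$. This gives $\sigma q_\theta+\delta|\mu|_2^2\le0$ on the graph of the underlying operator, for $\theta=0$ and $\theta=1$ respectively. Apply Proposition \ref{Pnec} first to Player 2, which yields \eqref{sign}, and then to Player 1.

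iii)$\Rightarrow$ii). Apply \eqref{diss} pathwise, with $\theta=0$ to each $\mu^i-\EN\mu$ and with $\theta=1$ to $\EN\mu$. By linearity,
\[
\sigma\E\,\fq_N(\mu)\le-c\|\mu\|^2+C\|b-K\chi-Wa\|^2.
\]
The last term vanishes under \eqref{law2}. Under \eqref{law1} it is at most $Ch(|x_0|^2+\|\mu\|^2)$, by the It\^o isometry. Lemma \ref{Lred} now gives the two stated bounds. For $x_0=0$ it gives a positive margin independent of $N$.
\end{proof}

\begin{cor}\label{Cconv}
Suppose in addition that $\cJ(0;0,u_2)\ge c\,\E\int_0^T|u_2|^2dt$ for all $u_2$. Then Player 2 can secure the game if and only if \textbf{S$_+$)} holds, and in that case \eqref{law2} secures it.
\end{cor}
\begin{proof}
By \cite[Proposition 3.2]{AD}, uniform convexity implies that the Riccati equations of the one-player problem with input $u_2$ are solvable, with positive definite $\bR$ and $\hat\bR$. The identity \eqref{sq} for that problem shows that $u_1=0$ secures the game for Player 1. Necessity now follows from Theorem \ref{Tmain}. The proof that \eqref{law2} secures the game used only \textbf{S$_+$)}.
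\end{proof}

\subsection{Examples}
Fix a continuous function $\phi$ supported in $[0,1]$ with $\int\phi^2dt=1$.

We first show that \textbf{S$_+$)} is stronger than \textbf{H)}, and even stronger than the solvability of all the interpolating equations. Let $T=3$, $\phi_j(t)=\phi(t-j+1)$, $\gamma>0$ and $\lambda\in[0,1]$. Take the scalar system $\dot x=\phi_1u_1$ with
\[
2\cJ=\E\int_0^3\big\{(u_2-\phi_2\E x)^2-\gamma^2u_1^2+\lambda\gamma\phi_3(2\,\E x\,\E u_1-xu_1)\big\}dt.
\]
Here $\cR_\theta(t,Z)=\phi_1^2Z^2/\gamma^2+\theta(1-\theta)\phi_2^2+\lambda^2(\theta-\frac12)^2\phi_3^2$. The equation with parameter $\theta$ is solvable exactly when $\theta(1-\theta)+\lambda^2(\theta-\frac12)^2<\gamma^2$. So \textbf{H)} means $\gamma>\lambda/2$, and all the equations are solvable exactly when $\gamma>1/2$.

A concave supersolution satisfies $Z(2,\theta)\ge\lambda^2/4$ at $\theta=0,1$, hence also at $\theta=1/2$. Then $Z(1,\frac12)\ge(1+\lambda^2)/4$, which forces $\gamma^2>(1+\lambda^2)/4$. Conversely, for such $\gamma$ a strict supersolution independent of $\theta$ is obtained by replacing both $\theta(1-\theta)$ and $(\theta-\frac12)^2$ by $\frac14$ and adding a small constant to the equation. By Corollary \ref{Cconv}, the exact threshold for local strategies is $\frac12\sqrt{1+\lambda^2}$. For $\lambda=0$ it equals $\frac12$, although \textbf{H)} holds for every $\gamma>0$.

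The second example shows that Theorem \ref{Tlin} has no one-sided version. The weights for the deviations force each agent to forget its earlier observations. The weights for the mean allow the population to send itself scalar messages.

\begin{thm}\label{Tgap}
For every $\eps\in(0,\frac12)$ there is a noise-free cost-coupled game with payoff $2\cJ_N=\mathcal P-\gamma^2\mathcal D$, where $\mathcal P,\mathcal D$ are nonnegative quadratic forms independent of $\gamma$, such that:
\begin{itemize}
\item[i)] \textbf{H)} holds for every $\gamma>0$, with $X=\hat X=0$;
\item[ii)] for $\gamma\ge\eps$, Player 2 secures the game by using one Lipschitz map at all sites;
\item[iii)] for $\gamma\le\frac12$ and large $N$, the payoff $\cJ_N(0;\cdot)$ is unbounded above on the graph of every linear local strategy of Player 2.
\end{itemize}
\end{thm}
\begin{proof}
\emph{The codes.} Identify $\R^2$ with $\mathbb C$, and let $p\ge2$ be an integer. Let $\omega:\R\to[-\pi,\pi]$ be Lipschitz and $2\pi$-periodic, with $\omega(s)=s$ for $|s|\le\pi-\pi/p$. For $1\le j\le p$ define $\rho_j:\mathbb C\to\R$ and $d_j:\R\to\mathbb C$ by
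\[
\rho_j(y)=|y|\exp\Big(\frac1p\,\omega\big(\arg y-p\log|y|-\tfrac{2\pi j}p\big)\Big),\qquad d_j(s)=|s|\exp\Big(\mathrm i\big(p\log|s|+\tfrac{2\pi j}p\big)\Big),
\]
with value $0$ at the origin. These maps are continuous and have bounded derivatives. Let $\beta\ge1$ be a Lipschitz constant for $\rho=(\rho_1,\dots,\rho_p)$ and for all the $d_j$.

For each $y\ne0$, the argument of $\omega$ lies in $[-\pi+\pi/p,\pi-\pi/p]$ modulo $2\pi$ for all but at most one $j$. For those $j$ we have $d_j(\rho_j(y))=ye^{\omega/p}$. We can therefore fix $p$ so large that
\begin{equation}\label{code}
\frac1p\sum_j|d_j(\rho_j(y))-y|^2\le\Big\{(e^{\pi/p}-1)^2+\frac{(1+e^{\pi/p})^2}p\Big\}|y|^2\le\frac{\eps^2}8|y|^2.
\end{equation}

\emph{The game.} Let $T=3p+2$, $\phi_j(t)=\phi(t-3j)$ and $\psi_j(t)=\phi(t-3j-1)$ for $0\le j\le p$. Let $\lambda(t)$ be continuous and nondecreasing, equal to $\Lambda^j$ on $[3j,3j+2]$, where $\Lambda\ge1$ will be chosen large. Put $\kappa=\eps^2/(8\beta^2)$ and $\alpha^2=(\beta^2+1)/\eps^2$.

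Player 1 has the input $v\in\mathbb C$ and Player 2 the input $(g,\zeta)\in\R^p\times\mathbb C$. The state $(y,z)\in\mathbb C\times\R^p$ satisfies $\dot y^i=\phi_0v^i$ and $\dot z^i=\psi_0g^i$. Define
\begin{align*}
\mathcal P&=\int_0^T\Big\{\Lambda\lambda(\Var g+\Var\zeta)+\kappa|\EN g|^2+\frac1p\Big|\EN\zeta-\sum_{j\ge1}\psi_j\EN y\Big|^2\Big\}dt,\\
\mathcal D&=\int_0^T\lambda\Big\{\Lambda\alpha^2\Var v+\Big|\EN v-\sum_{j\ge1}\phi_j\EN z_j\Big|^2\Big\}dt.
\end{align*}
This payoff has the form \eqref{cost}. Its deviation part and its mean part are already completed squares, with negative weights for Player 1 and positive weights for Player 2. This proves i).

\emph{Proof of ii).} It suffices to take $\gamma=\eps$. Site $i$ records $a^i_j=\int\phi_jv^idt$ and plays
\[
g^i=\psi_0\,\rho(a_0^i),\qquad\zeta^i=\sum_{j\ge1}\psi_j\,d_j(\operatorname{Re}a_j^i).
\]
This is nonanticipative, because the support of $\psi_j$ follows that of $\phi_j$. Put $S^2=\int_0^T\lambda\Var v\,dt$. A $\beta$-Lipschitz map multiplies variances by at most $\beta^2$. So the variance terms of $\mathcal P-\eps^2\mathcal D$ total at most $\Lambda(\beta^2-\eps^2\alpha^2)S^2=-\Lambda S^2$.

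Write $\bar y=\EN a_0$, $\bar z=\EN\rho(a_0)$ and $\bar\zeta_j=\EN d_j(\operatorname{Re}a_j)$. Also put
\[
I_0^2=\int_0^3|\EN v|^2dt\ge|\bar y|^2,\qquad I_1^2=\int_3^T\Big|\EN v-\sum_{j\ge1}\phi_j\bar z_j\Big|^2dt.
\]
The mean term of $\mathcal D$ is at least $I_0^2+\Lambda I_1^2$. We have $|\bar z-\rho(\bar y)|\le\beta S$ and $|\EN a_j-\bar z_j|\le I_1$ for $j\ge1$. Hence
\[
|\bar\zeta_j-d_j(\rho_j(\bar y))|\le\beta S+\beta(I_1+\beta S).
\]
By \eqref{code} and the choice of $\kappa$, the mean terms of $\mathcal P$ satisfy
\[
\kappa|\bar z|^2+\frac1p\sum_j|\bar\zeta_j-\bar y|^2\le\frac{\eps^2}2|\bar y|^2+C(S^2+I_1^2),
\]
with $C$ independent of $\Lambda$ and $N$. For large $\Lambda$ we conclude that $2\cJ_N(0;u)\le-\frac{\eps^2}2I_0^2-S^2-I_1^2$. Since $\|u\|^2\le C(I_0^2+S^2+I_1^2)$, the strategy has a positive margin for all $N$.

\emph{Proof of iii).} Increase $\Lambda$, if necessary, so that $\alpha^2(1+\alpha^2)/\Lambda\le1/100$. Suppose that linear maps $Q_i$ keep the payoff bounded above. By homogeneity the payoff is then nonpositive on their graph. Take $v^i=\pm v$ with independent fair signs, and average over the signs. This gives
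\[
0\ge\Lambda\Big(1-\frac1N\Big)\int_0^T\lambda\Big\{\frac1N\sum_i|Q_iv|^2-\gamma^2\alpha^2|v|^2\Big\}dt-\frac{C_\Lambda}N\Big(|v|_2^2+\frac1N\sum_i|Q_iv|_2^2\Big).
\]
Since $\gamma\le\frac12$, for large $N$ the average $Q=\frac1N\sum_iQ_i$ satisfies
\begin{equation}\label{forget}
\int_0^T\lambda|Qv|^2dt\le\alpha^2\int_0^T\lambda|v|^2dt\qquad\text{for all }v.
\end{equation}

For $\bar y\in\mathbb C$, let $\bar z\in\R^p$ be the integral of $\psi_0$ against the $g$-component of $Q(\phi_0\bar y)$. It is real-linear in $\bar y$, and $|\bar z|\le\alpha|\bar y|$ by \eqref{forget}. Apply the input $v=\phi_0\bar y+\sum_{j\ge1}\phi_j\bar z_j$ at every site. By nonanticipativity $\EN z(t)=\bar z$ for $t\ge2$, so $\mathcal D=|\bar y|^2$.

Put $\bar\zeta_j=\int\psi_j\EN\zeta\,dt$. The terms of $v$ later than $\phi_j\bar z_j$ do not affect $\bar\zeta_j$. The term $\phi_j\bar z_j$ contributes a fixed vector times the real number $\bar z_j$. The earlier terms have weighted energy at most $\Lambda^{j-1}(1+\alpha^2)|\bar y|^2$, while $\lambda=\Lambda^j$ on the support of $\psi_j$. By \eqref{forget} they contribute at most $|\bar y|/10$.

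Thus $\bar y\mapsto\bar\zeta_j$ is within $1/10$, in operator norm, of a map of rank at most one on $\R^2$. Its Frobenius distance from the identity is therefore at least $1-\sqrt2/10$. Bessel's inequality gives $\mathcal P\ge\frac1p\sum_j|\bar\zeta_j-\bar y|^2$. Adding the values of $2\cJ_N$ for $\bar y=1$ and $\bar y=\mathrm i$, we get at least $(1-\sqrt2/10)^2-2\gamma^2>0$. This contradicts the nonpositivity of the payoff.
\end{proof}

\section{Conclusion}
Solvability of the two mean-field Riccati equations does not ensure that a large population can play the game without observing its mean. For cost-coupled games, \textbf{S$_+$)} and \textbf{S$_-$)} are exactly the additional conditions under which both players can do so with a positive margin. In the class covered by Theorem \ref{Tlin}, nonlinear local strategies can enlarge the set of games that one player secures only when the opponent cannot secure the game locally. Theorem \ref{Tgap} shows that their advantage can then be arbitrarily large.

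We have not characterized one-sided solvability by nonlinear strategies without convexity. Nor have we treated the infinite horizon, or the measurement of a site's own state when the dynamics are coupled.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{Lgauss}]
All processes are supported in $[s,T]$. Let Player $k$ have the strategy $\varphi$, with delay $h\ge0$, and let the opponent $l$ have the linear strategy $\Psi$. One of the two strategies has a positive delay. Use the coordinates
\[
u^i_k=b^i,\qquad u^i_l=a^i+\Psi_ib^i.
\]
The equation $b^i=\varphi_i(a^i+\Psi_ib^i)$ has a unique solution $b^i=\psi_i(a^i)$, and $\psi_i$ is Borel with delay $h$. Put $\mathfrak p(a,b)=\sigma_k\cQ(u)+\delta\|u\|^2$. The hypotheses give
\begin{equation}\label{pp}
\mathfrak p(a,\psi(a))\le C,\qquad\mathfrak p(0,b)\ge\delta\|b\|^2.
\end{equation}
It follows that $\mathfrak p(a,b)\ge\delta\|b\|^2-C\|a\|(\|a\|+\|b\|)$. In particular, $\psi$ has at most linear growth.

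\emph{Gaussian inputs.} Let $V\subset\cH_l$ be finite dimensional. Let $\mathcal L$ be the vector space of tuples $L=(L_i)$ of linear maps $V\to\cH_k$ such that $\Pi_{t-h}e=0$ implies $\Pi_tL_ie=0$, for all $t$ and all $e\in V$. Let $P(L)$ be the matrix of the form $a\mapsto\mathfrak p(a,La)$ on $V^N$. It is convex in $L$, and it is bounded below uniformly in $L$.

On an auxiliary probability space with expectation $\mathsf E$, let $a$ be a centered Gaussian vector in $V^N$ with covariance $\Sigma>0$. Let $\Sigma_i$ be the covariance of $a^i$, and define
\[
L_ie=\mathsf E\big[\psi_i(a^i)\langle\Sigma_i^{-1}a^i,e\rangle\big],\qquad e\in V.
\]
The covariance of the scalar $\langle\Sigma_i^{-1}a^i,e\rangle$ with $\Pi_{t-h}a^i$ is $\Pi_{t-h}e$. If this vanishes, the scalar is independent of $\Pi_t\psi_i(a^i)$, and so $\Pi_tL_ie=0$. Thus $L\in\mathcal L$.

The residual $r^i=\psi_i(a^i)-L_ia^i$ is a function of $a^i$ and is uncorrelated with $a^i$. Since $\mathsf E[a\mid a^i]$ is linear in $a^i$, the residual is uncorrelated with the whole vector $a$. Hence
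\[
C\ge\mathsf E\,\mathfrak p(a,\psi(a))=\tr(P(L)\Sigma)+\mathsf E\,\mathfrak p(0,r)\ge\tr(P(L)\Sigma).
\]
Replacing $\Sigma$ by large multiples of itself gives $\inf_{L\in\mathcal L}\tr(P(L)\Sigma)\le0$. The uniform lower bound on $P(L)$ extends this inequality to all $\Sigma\ge0$. The minimax theorem \cite{Sion}, applied on the compact convex set $\{\Sigma\ge0:\tr\Sigma=1\}$, now gives
\[
\inf_{L\in\mathcal L}\lambda_{\max}(P(L))\le0.
\]

\emph{Passage to the limit.} Choose increasing finite-dimensional spaces $V_1\subset V_2\subset\cdots$ whose union contains a dense subset of $\ker\Pi_t$ for every rational $t\ge0$. For each $j$ choose $L^{(j)}$ on $V_j$ with $\mathfrak p(a,L^{(j)}a)\le\|a\|^2/j$. By \eqref{pp} these maps are uniformly bounded. A diagonal subsequence converges weakly on $\bigcup_jV_j$, and its limit extends to bounded operators $L_i$. These have delay $h$, first at rational times and then at all times by continuity.

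The form $\mathfrak p(a,\cdot)$ is convex and continuous, hence weakly lower semicontinuous. Therefore $\mathfrak p(a,La)\le0$ for all $a$. Finally, $L_i\Psi_i$ has a positive delay and so is nilpotent. The relation $b^i=L_ia^i$ is thus equivalent to
\[
u^i_k=(I+L_i\Psi_i)^{-1}L_i\,u^i_l,
\]
which is a linear local strategy with margin $\delta$.

\emph{The symmetric case.} If $\cQ$ is pathwise symmetric and $\Psi$ is uniform, then $\mathfrak p$ is pathwise symmetric. For deterministic $e$, put $L^\circ e=\frac1N\sum_i\E[L_ie]$. Take $a$ deterministic. By convexity in $b$, the inequality $\mathfrak p(a,La)\le0$ survives taking the expectation of $La$. It also survives permuting the operators among the sites, and hence averaging over all permutations. So it holds with $L^\circ$ at every site. Applying it to each sample path extends it to random $a$. The resulting strategy $(I+L^\circ\Psi)^{-1}L^\circ$ is uniform.
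\end{proof}

\end{document}
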